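# Optimal Batched Linear Bandits with Few Arms per Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Jin and Xu (2024) showed that three batches are enough for asymptotically optimal regret in linear bandits. Their batches may contain any number of distinct arms. We ask how many arms a batch must be allowed to contain. For every finite set of nonzero arms spanning $\mathbb R^d$, we determine the best ratio to the optimal asymptotic regret that can be guaranteed with $B$ batches in expectation and at most $p$ distinct arms per batch. Asymptotic optimality on all such arm sets takes exactly
$$\Big\lceil \frac dp\Big\rceil+\Big\lceil \frac{d(d-1)/2+1}{p}\Big\rceil+1$$
batches. In particular, three batches suffice if and only if $p>d(d-1)/2$. On every arm set, a bounded ratio takes exactly $2\lceil d/p\rceil+1$ batches. With three batches and $d\le p=o(d^2)$, the worst-case ratio is $\big(1-(1+o(1))\sqrt{d/p}\big)^{-2}$ as $d\to\infty$. One algorithm attains all these bounds and is also minimax optimal up to logarithmic factors.

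## 1 Introduction

In a linear bandit, an agent repeatedly chooses among $K$ arms with known features in $\mathbb R^d$. Each pull returns a noisy reward whose mean is linear in the features. When rewards take a long time to arrive, the agent works in batches: it plans many pulls, waits for the outcomes, and plans again.

The theory of batched bandits counts these rounds of planning and places no limit on what a round contains. In applications, each distinct arm in a batch has its own overhead. A clinical trial supports a few treatment groups at a time, and an A/B test compares two variants. We call the number of distinct arms in a batch its *width*.

The benchmark in this paper is the asymptotic regret. On an instance $\theta$, every consistent algorithm has regret at least $(c^*(\theta)-o(1))\log T$, where $c^*(\theta)$ is the value of an allocation program (Graves and Lai, 1997; Lattimore and Szepesvári, 2017). The E⁴ algorithm of Ren, Jin and Xu (2024) attains this bound with three batches in expectation, whatever the dimension. Its second batch, however, plays the entire support of an optimal allocation. This raises a question: *how wide must the three batches be, and what is lost when they are narrower?*

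Table 1 summarizes the answer. Throughout, $D=d(d-1)/2+1$.

**Table 1.** Asymptotic guarantees in the worst case over arm sets in $\mathbb R^d$.

| Result | Width | Expected batches | Regret divided by $c^*\log T$ |
|---|---|---|---|
| Ren et al. (2024) | unrestricted | $3$ | $1$ |
| Theorem 5.4 | $p$ | exactly $\lceil d/p\rceil+\lceil D/p\rceil+1$ | $1$ |
| Theorems 5.1, 5.2 | $p$ | exactly $2\lceil d/p\rceil+1$ | bounded |
| Theorem 5.6 | $d\le p=o(d^2)$ | $3$ | $(1-(1+o(1))\sqrt{d/p})^{-2}$ |
| Remark 5.7 | $\Theta(\min\{d/\varepsilon^2,d^2\})$ | $3$ | $1+\varepsilon$ |

**Our contributions** are the following.

- We find the optimal regret ratio for every arm set, width and batch budget. It is given by a sparse version of the allocation program. The main step shows that a batch planned before the played arms span $\mathbb R^d$ must be too short to help on hard instances.
- We determine the exact batch complexity of asymptotic optimality at every width. With one arm per batch it is $d(d+1)/2+2$. Even a fully sequential algorithm needs $d(d+1)/2\pm1$ arm switches in the worst case.
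- We find the price of a smaller budget, including its leading constant. For example, three batches of width $4d$ lose a factor $4+o(1)$ in the worst case.

**Notation.** We write $\|x\|_H^2=x^\top Hx$ and $L=\log T$. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|_1$ is the nuclear norm, $\|\cdot\|_F$ is the Frobenius norm, and $A_+$ is the positive part of a symmetric matrix $A$. We use $0\cdot\infty=0$.

## 2 Related Work

Most work on batched bandits concerns worst-case regret, for which order $\log\log T$ batches are necessary and sufficient (Perchet et al., 2016; Gao et al., 2019; Ruan et al., 2021; Yu and Oh, 2025). Huang et al. (2026) study that criterion under an additional memory limit. Asymptotic efficiency with a constant number of stages was obtained for hypothesis testing by Lorden (1983), for multi-armed bandits by Jin et al. (2021, 2024), and for linear bandits by Ren et al. (2024). The last paper is the closest to this one, and our algorithm keeps its structure. None of these works restricts the width.

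Width one is related to switching costs. Agrawal, Hegde and Teneketzis (1988) attain the multi-armed lower bound with $o(\log T)$ switches. Abbasi-Yadkori et al. (2011) give a linear bandit algorithm with $O(d\log T)$ switches, and Simchi-Levi and Xu (2019) study minimax regret under a switching budget. Huang et al. (2022) separate deployments of deterministic and randomized policies in linear reinforcement learning. These results do not determine the budget needed to attain $c^*$ in linear bandits.

Our bounds on sparse allocations draw on spectral sparsification (Batson, Spielman and Srivastava, 2012) and E-optimal design. The upper bound applies a rounding theorem of Lau, Wang and Zhou (2025). Lower bounds of order $d/\varepsilon^2$ are known for rounding E-optimal designs (Nikolov, Singh and Tantipongpipat, 2022) and for two-sided graph sparsifiers (Srivastava and Trevisan, 2018). We need a one-sided bound with arbitrary weights and supports as large as a constant times $d^2$, which we prove in Appendix C. Our hard arm sets extend the *End of Optimism* example of Lattimore and Szepesvári (2017) and its $d$-dimensional version in Ren et al. (2024).

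## 3 Preliminary

An *arm set* is a set $\mathcal X$ of $K$ nonzero vectors spanning $\mathbb R^d$, where $d\ge2$. Pulling $x$ returns $\langle x,\theta\rangle$ plus independent $N(0,1)$ noise. When $\theta$ has a unique best arm $x^*$, its gaps are $\Delta_x=\langle x^*-x,\theta\rangle$. The regret is $R_T(\theta)=\mathbb E_\theta\sum_{t\le T}\Delta_{x_t}$. Let $\Theta$ be the set of parameters with a unique best arm and $\max_x|\langle x,\theta\rangle|\le1$.

An algorithm knows $\mathcal X$ and $T$ and may randomize. At the start of each batch, it uses the rewards of earlier batches to decide how often to pull each arm. It has *width $p$* if every batch contains at most $p$ distinct arms. Let $B_T$ be its number of batches.

**Asymptotic lower bound.** With $H_w=\sum_xw_xxx^\top$, define
$$c^*(\theta)=\inf\Big\{\sum_xw_x\Delta_x:\ w\in[0,\infty)^{\mathcal X},\ H_w\succ0,\ \|y-x^*\|^2_{H_w^{-1}}\le \Delta_y^2/2\ \ \forall y\ne x^*\Big\}.$$

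**Definition 3.1.** An algorithm is *$(\rho,B)$-competitive* if, for every $\theta\in\Theta$,
$$\limsup_{T\to\infty}R_T(\theta)/\log T\le\rho\,c^*(\theta)\qquad\text{and}\qquad\limsup_{T\to\infty}\mathbb E_\theta B_T\le B.$$
Let $\rho_{\mathcal X}(B,p)$ be the infimum of the finite $\rho$ for which such an algorithm of width $p$ exists, with $\inf\emptyset=\infty$. Let $\rho_d(B,p)$ be its supremum over arm sets in $\mathbb R^d$. Asymptotic optimality is the case $\rho=1$.

**Sparse allocations.** An *allocation* is a vector $w\in[0,\infty]^{\mathcal X}$ in which only $w_{x^*}$ may be infinite. Its *cost* is $\sum_xw_x\Delta_x$. It is *sufficient* for $\theta$ if
$$I_w(h):=\sum_xw_x\langle x,h\rangle^2\ \ge\ \frac{2\langle y-x^*,h\rangle^2}{\Delta_y^2}\qquad\text{for all }h\in\mathbb R^d,\ y\ne x^*.\tag{1}$$
By homogeneity, (1) holds if and only if $I_w(h)\ge2$ whenever $x^*$ is not optimal for $\theta+h$.

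Let $c_k(\theta)$ be the least cost of a sufficient allocation with at most $k$ nonzero entries. By compactness, this minimum is attained whenever it is finite.

**Lemma 3.2.** Let $\theta$ have a unique best arm.

(a) The support of a sufficient allocation spans $\mathbb R^d$. Hence $c_k(\theta)=\infty$ for $k<d$.

(b) The least cost of a sufficient allocation is $c^*(\theta)$, and $0<c^*(\theta)\le\sum_{x\ne x^*}2/\Delta_x$.

(c) We have $c_k(\theta)=c^*(\theta)$ for $k\ge D$. For all $k\ge d$,
$$c_k(\theta)\le\Big(1-\sqrt{\tfrac{d-2}{k-1}}\Big)^{-2}c^*(\theta).$$

(d) We have $c_k(\varepsilon\theta)=c_k(\theta)/\varepsilon$ for $\varepsilon>0$. If $\theta'$ has the same best arm and all its gaps are within a factor $\gamma\ge1$ of those of $\theta$, then $c_k(\theta')$ is within a factor $\gamma^3$ of $c_k(\theta)$.

The batch budget is an expectation, so an algorithm may randomize the support size. Accordingly, define
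$$\bar c_{B,p}(\theta)=\min_q\Big\{\sum_{k=d}^Dq_kc_k(\theta):\ \Big\lceil\frac dp\Big\rceil+\sum_{k=d}^Dq_k\Big\lceil\frac kp\Big\rceil+1\le B\Big\},\tag{2}$$
where $q$ ranges over probability vectors. This value is finite exactly when $B\ge2\lceil d/p\rceil+1$.

## 4 The Sparse-E⁴ Algorithm

Assume $B\ge2\lceil d/p\rceil+1$ and $T\ge16$, and put $\alpha=L^{-1/10}$. In each stage below, the arms are split into batches of at most $p$ arms. The algorithm stops when the horizon is reached.

**Algorithm 1 (Sparse-E⁴).** If $DL^2>\sqrt{dT}$, go directly to Step 5.

1. *Pilot.* Pull each arm of a fixed basis $\lceil\sqrt L\rceil$ times and compute the least squares estimate $\hat\theta$. If its best arm $\hat x$ is not unique, go to Step 5.
2. *Planning.* Solve (2) at $\hat\theta$ and draw $k$ from the solution. Take an allocation $w$ attaining $c_k(\hat\theta)$. If $w_{\hat x}>0$, raise it to $\infty$.
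3. *Exploration.* Pull each arm $x$ exactly $n_x=\lceil\min\{(1+\alpha)w_xL,\ L^2\}\rceil$ times. Let $\tilde\theta$ be the least squares estimate from these pulls alone, and let $H=\sum_xn_xxx^\top$.
4. *Test and exploitation.* Pull $\hat x$ until the end if
$$\langle\hat x-y,\tilde\theta\rangle\ge\sqrt{2L}\,\|\hat x-y\|_{H^{-1}}\qquad\text{for all }y\ne\hat x.\tag{3}$$
Otherwise go to Step 5.
5. *Elimination.* Run the procedure below.

**Elimination.** This is phased elimination with sparse designs. Put $J=\lceil\log_2\log_2T\rceil$, $N_0=L^2$, and $N_j=T^{1-2^{-j}}$ for $1\le j\le J$. Let $\varepsilon_j=\sqrt{2d\log(2KT^2)/N_j}$. Initially all arms are active.

In phase $j=0,\dots,J$, let $r$ be the dimension of the span of the active arms, and let $\pi$ be a D-optimal design on them. Choose active arms $z_1,\dots,z_{4r}$, with repetition allowed, such that $\sum_iz_iz_i^\top\succeq rH_\pi$. They exist by Lemma B.1. Pull each $z_i$ exactly $\lceil N_j/r\rceil$ times. Using only these rewards, remove every arm whose estimated mean is more than $2\varepsilon_j$ below the largest among active arms. When one arm remains, or after phase $J$, pull an active arm until the end.

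## 5 Theoretical Analysis

We begin with the lower bound.

**Theorem 5.1.** On any arm set, a $(\rho,B)$-competitive algorithm of width $p$ with $\rho<\infty$ satisfies
$$B\ge2\lceil d/p\rceil+1\qquad\text{and}\qquad\rho\ge\sup_{\theta\in\Theta}\frac{\bar c_{B,p}(\theta)}{c^*(\theta)}.$$

Algorithm 1 matches it.

**Theorem 5.2.** Let $B\ge2\lceil d/p\rceil+1$. For every $\theta\in\Theta$, Algorithm 1 satisfies
$$\limsup_{T\to\infty}R_T(\theta)/\log T\le\bar c_{B,p}(\theta),\qquad\limsup_{T\to\infty}\mathbb E_\theta B_T\le B.$$
Moreover, for every $T\ge16$ and with universal constants,
$$R_T(\theta)=O\big(\sqrt{dT\log(KT)}\,\log\log T\big),\qquad\mathbb E_\theta B_T\le B+O(\lceil d/p\rceil\log\log T).$$

**Remark 5.3.** Together, the two theorems give
$$\rho_{\mathcal X}(B,p)=\sup_{\theta\in\Theta}\bar c_{B,p}(\theta)/c^*(\theta)\tag{4}$$
for every arm set. At unrestricted width, Ren et al. (2024) prove that asymptotic optimality needs three batches on a two-armed example. Theorem 5.1 extends this to every arm set and every bounded ratio.

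We next evaluate (4) in the worst case over arm sets.

**Theorem 5.4.** If $B\ge\lceil d/p\rceil+\lceil D/p\rceil+1$, then Algorithm 1 is asymptotically optimal on every arm set in $\mathbb R^d$. Conversely, for each $d\ge2$ there is one arm set with $\rho_{\mathcal X}(B,p)>1$ for every $p$ and every $B<\lceil d/p\rceil+\lceil D/p\rceil+1$.

**Remark 5.5.** The quadratic term comes from the linear structure. For the multi-armed bandit $\mathcal X=\{e_1,\dots,e_d\}$ we have $c_d=c^*$, so its batch complexity is exactly $2\lceil d/p\rceil+1$.

**Theorem 5.6.** Let $B$ be an integer, and suppose that $s=p\,(B-1-\lceil d/p\rceil)$ is at least $d$. Then
$$\rho_d(B,p)\le\Big(1-\sqrt{\tfrac{d-2}{s-1}}\Big)^{-2}.$$
For every $\eta\in(0,1)$ there is $c>0$ such that, whenever $d\ge1/c$ and $s\le cd^2$,
$$\rho_d(B,p)\ge\Big(1-(1-\eta)\sqrt{d/s}\Big)^{-2}.$$

**Remark 5.7.** With three batches, a bounded ratio requires $p\ge d$, and then $s=p$. For $\varepsilon\in(0,1]$, the width needed for ratio $1+\varepsilon$ on all arm sets is therefore $\Theta(\min\{d/\varepsilon^2,d^2\})$. It is $(4+o(1))d/\varepsilon^2$ when $\varepsilon\to0$ and $\varepsilon\sqrt d\to\infty$.

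The lower bound persists when rewards are observed immediately. A *switch* is a round with $x_t\ne x_{t-1}$.

**Corollary 5.8.** Consider fully sequential algorithms whose expected number of switches has limit superior at most $S$ on every $\theta\in\Theta$. Their best ratio lies between $\rho_{\mathcal X}(S+3,1)$ and $\rho_{\mathcal X}(S+1,1)$. In particular, the number of switches needed for asymptotic optimality on all arm sets is within $1$ of $d(d+1)/2$.

## 6 Conclusion and Future Work

Three batches are asymptotically optimal on all arm sets only when a batch may contain quadratically many arms. We determined the exact trade-off between width and number of batches, and the regret lost under a smaller budget.

Formula (4) is exact for all budgets, but its worst-case value is not sharply evaluated at two extremes. When $s/d\to1$, Theorem 5.6 shows only that the ratio diverges and is $O(d^2)$. When $cd^2<s<D$, we know only that it lies in $(1,1+O(d^{-1/2})]$. Also, Step 2 may require enumerating supports. Rounding the convex program as in Lemma 3.2(c) is enough for the upper bounds in Theorems 5.4 and 5.6, but we do not know an efficient way to attain (4) on each arm set.

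## A Lower Bounds on the Batch Complexity

Fix a $(\rho,B)$-competitive algorithm of width $p$. Fix $\theta_0$ whose arm means are pairwise distinct, with best arm $x^*$. We study the instances $\varepsilon\theta_0$, which lie in $\Theta$ for small $\varepsilon>0$.

Call a batch *early* if the arms of the preceding batches do not span $\mathbb R^d$. Identifying the best arm of $\varepsilon\theta_0$ takes order $L/\varepsilon^2$ pulls. The first lemma shows that the early batches are much shorter.

**Lemma A.1.** Let $N^{\rm early}$ be the number of pulls in early batches. There is $C$ such that, for all small $\varepsilon$,
$$\limsup_{T\to\infty}\mathbb E_{\varepsilon\theta_0}N^{\rm early}/L\le C/\varepsilon.$$

Let $\tau$ be the first batch that pulls some arm at least $T/L$ times. Let $E$ be the event that $\tau$ exists and pulls $x^*$ at least $T/L$ times. Let $N_x$ count the pulls of $x$ before batch $\tau$.

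**Lemma A.2.** Let $\theta=\varepsilon\theta_0\in\Theta$, let $\theta'\in\Theta$ have a best arm other than $x^*$, and let $\eta\in(0,1)$. As $T\to\infty$,
$$\mathbb P_\theta\Big(E\text{ holds and }\sum_xN_x\langle x,\theta-\theta'\rangle^2\ge2(1-\eta)L\Big)\to1.$$

### A.1 Proof of Theorem 5.1

We extract a random sufficient allocation from the algorithm. Costs below are computed with the gaps of $\theta_0$.

**Choice of instances.** Let $A$ be the open set of vectors $h$ such that $x^*$ is not optimal for $\theta_0+h$. Choose $h_1,h_2,\ldots\in A$ containing dense subsets of both $A$ and $A\cap(x^*)^\perp$, such that each $\theta_0+h_i$ has distinct arm means. This is possible because, for $x\ne y$, the affine function $h\mapsto\langle x-y,\theta_0+h\rangle$ is nonzero at $0$. Its zero set is therefore nowhere dense in every linear subspace.

Choose $\varepsilon_j\le1/j$ so small that Lemma A.1 applies and $\varepsilon_j(\theta_0+h_i)\in\Theta$ for all $i\le j$. By Lemmas A.1 and A.2 and Markov's inequality, there is a horizon $T_j$ for which the following hold under $\varepsilon_j\theta_0$, with $L=\log T_j$.

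- The regret is at most $(\rho+1/j)c^*(\theta_0)L/\varepsilon_j$, and $\mathbb EB_{T_j}\le B+1/j$.
- With probability at least $1-1/j-(C+1)\sqrt{\varepsilon_j}$, the event $E$ holds, $N^{\rm early}\le\varepsilon_j^{-3/2}L$, and
$$\frac{\varepsilon_j^2}{L}\sum_xN_x\langle x,h_i\rangle^2\ge2(1-1/j)\qquad\text{for all }i\le j.$$

On $E$, let $w^{(j)}_x$ be $\varepsilon_j^2/L$ times the number of pulls of $x$ in the non-early batches before $\tau$. Off $E$, put $w^{(j)}=0$. The space $[0,\infty]^{\mathcal X}$ is compact, so a subsequence of $w^{(j)}$ converges in distribution to some $w$.

**Cost.** The expected cost of $w^{(j)}$ is at most $\varepsilon_j/L$ times the regret. Cost is a continuous function from $[0,\infty]^{\mathcal X}$ to $[0,\infty]$. Hence
$$\mathbb E\,\mathrm{cost}(w)\le\rho\,c^*(\theta_0).\tag{5}$$
In particular, almost surely only $w_{x^*}$ can be infinite.

**Sufficiency.** Fix $i$. With probability tending to one,
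$$I_{w^{(j)}}(h_i)\ge2(1-1/j)-\sqrt{\varepsilon_j}\max_x\langle x,h_i\rangle^2.$$
The map $w\mapsto I_w(h_i)$ is continuous. By the portmanteau theorem, almost surely $I_w(h_i)\ge2$ for all $i$.

If $w_{x^*}<\infty$, then $I_w$ is continuous on $\mathbb R^d$. Otherwise it is continuous on $(x^*)^\perp$ and infinite elsewhere. In both cases $I_w\ge2$ on all of $A$, so $w$ is sufficient.

**Number of batches.** Suppose $w^{(j)}\ne0$. Then a non-early batch precedes $\tau$, and at least $\lceil d/p\rceil$ early batches precede that one. There are at least $\lceil|\operatorname{supp}w^{(j)}|/p\rceil$ non-early batches before $\tau$. Counting $\tau$ as well gives $B_{T_j}\ge\varphi(w^{(j)})$, where
$$\varphi(u)=\big(\lceil d/p\rceil+\lceil|\operatorname{supp}u|/p\rceil+1\big)\mathbf 1\{u\ne0\}.$$
The function $\varphi$ is lower semicontinuous, so $\mathbb E\varphi(w)\le B$.

By Lemma 3.2(a), $|\operatorname{supp}w|\ge d$. This proves $B\ge2\lceil d/p\rceil+1$.

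The law of $k=\min\{|\operatorname{supp}w|,D\}$ is feasible in (2), and $\mathrm{cost}(w)\ge c_k(\theta_0)$ by Lemma 3.2(b,c). Thus (5) gives $\rho\ge\bar c_{B,p}(\theta_0)/c^*(\theta_0)$. Parameters with distinct means are dense, and this ratio is continuous by Lemma 3.2(d). The theorem follows. ∎

### A.2 Proof of Corollary 5.8

An algorithm of width one makes at most $B_T-1$ switches, which gives the upper bound.

For the lower bound, call a round early if the arms played up to and including that round do not span $\mathbb R^d$. The proof of Lemma A.1 does not use the batch budget. Applied to batches of length one, it bounds the number of early rounds.

Take $E$ to be the event that $x^*$ is pulled at least $T/2$ times, and let $N_x$ be the total counts. The regret bounds give $\mathbb P_\theta(E)\to1$ and $\mathbb P_{\theta'}(E)=O(L/T)$. So the proof of Lemma A.2 applies with stopping time $T$.

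Now construct $w^{(j)}$ and $w$ from the non-early rounds as above. Suppose $w^{(j)}\ne0$. The early rounds contain at least $d-1$ distinct arms, and the first non-early round is a switch. There are therefore at least $d-2+|\operatorname{supp}w^{(j)}|$ switches. In the limit,
$$d+\mathbb E|\operatorname{supp}w|+1\le S+3.$$
This is the constraint in (2) with $p=1$ and $B=S+3$. The bound follows from (4) and (5). ∎

## B Proofs of Main Theorems in Section 5

We use the following rounding theorem.

**Lemma B.1** (Lau, Wang and Zhou, 2025, Theorem 1.1 and Section 3.1). Let $q$ be a probability vector with $\sum_iq_iv_iv_i^\top=I_n$, and let $m\ge n$. There are indices $i_1,\dots,i_m$, with repetition allowed, such that
$$\frac1m\sum_{j=1}^mv_{i_j}v_{i_j}^\top\succeq\Big(1-\sqrt{\tfrac{n-1}m}\Big)^2I_n.$$

The next two lemmas control the test and the elimination procedure.

**Lemma B.2.** Let $w$ be sufficient for $\theta$, and let $y\ne x^*$. There are coefficients $a_x$, $x\in\operatorname{supp}w$, such that
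$$y-x^*=\sum_xa_xx\qquad\text{and}\qquad\sum_xa_x^2/w_x\le\Delta_y^2/2.$$
If $H=\sum_xn_xxx^\top$ with $n_x\ge0$, and $n_x>0$ on $\operatorname{supp}w$, then $\|y-x^*\|^2_{H^{-1}}\le\sum_{x\in\operatorname{supp}w}a_x^2/n_x$.

**Lemma B.3.** The elimination procedure uses $O(\lceil d/p\rceil\log\log T)$ batches and has regret $O(\sqrt{dT\log(KT)}\log\log T)$. On each fixed $\theta\in\Theta$, its regret is $O(L^2)$ as $T\to\infty$.

**The hard arm sets.** Let $n=d-1$, and let $g_1,\dots,g_N$ span $\mathbb R^n$. For a probability vector $t$, put $W_t=\sum_it_ig_ig_i^\top$. Define
$$\lambda_k=\max\{\lambda_{\min}(W_t):|\operatorname{supp}t|\le k\}.$$

Fix numbers $\Delta_i>\max\{1,2|g_i|^2\}$. Given $\zeta\in(0,1)$, choose a finite set $U$ of unit vectors such that each unit vector $e$ has $\langle u,e\rangle\ge\sqrt{1-\zeta}$ for some $u\in U$. The arm set $\mathcal X_\zeta\subset\mathbb R\times\mathbb R^n$ consists of
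$$x^*=(1,0),\qquad x_i=(1-\Delta_i,\ \sqrt{\Delta_i}\,g_i),\qquad x_u=(1-\zeta,\ \zeta u/\sqrt2).$$

Take $\theta_0=(1,0)$. The *probes* $x_i$ have gaps $\Delta_i$, and the *decoys* $x_u$ have gap $\zeta$. The decoys force the learner to gather information in every direction, and only the probes supply it cheaply. The ratio in (4) is scale invariant, so we may evaluate it at $\theta_0$ even if $\theta_0\notin\Theta$.

**Lemma B.4.** On $\mathcal X_\zeta$, we have $c^*(\theta_0)\le1/\lambda_N$. Every sufficient allocation $w$ satisfies
$$I_w((h_0,e))\ge1-\zeta\qquad\text{for all }h_0\in\mathbb R\text{ and all unit vectors }e.\tag{6}$$
If $w$ uses at most $k$ probes, its cost is at least $(1-\zeta)/(\lambda_k+\zeta)$.

**Lemma B.5.** For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let $n\ge1/c$ and $n\le N\le cn^2$, and let $g_1,\dots,g_N$ be independent $N(0,I_n)$ vectors. With probability at least $3/4$,
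$$\lambda_k\le\big(1-(1-\eta)\sqrt{n/k}\big)^2\qquad\text{for all }n\le k\le N.$$

### B.1 Proof of Theorem 5.2

**The finite-time setting.** If Steps 1–3 are run, they use at most $4DL^2\le4\sqrt{dT}$ pulls. Conditional on Steps 1 and 2, the design in Step 3 is fixed, and $H$ is invertible by Lemma 3.2(a).

If $\hat x\ne x^*$, then (3) with $y=x^*$ requires a Gaussian deviation of at least $\sqrt{2L}$ standard deviations. This has probability at most $1/T$, so Step 4 contributes regret at most $2$. By (2), Steps 1–4 use at most $B$ batches in expectation. Lemma B.3 now gives both finite-time claims.

**The asymptotic setting.** Fix $\theta$. Constants may now depend on $\theta$ and $\mathcal X$. Let $G$ be the event that every pilot mean has error at most $L^{-1/8}$. Then $\mathbb P(G^c)\le2d\exp(-L^{1/4}/2)$.

For large $T$, on $G$ we have $\hat x=x^*$, and the estimated gaps satisfy $\hat\Delta_x=(1+O(L^{-1/8}))\Delta_x$. By Lemma 3.2(d), $\bar c_{B,p}(\hat\theta)=(1+o(1))\bar c_{B,p}(\theta)$ uniformly on $G$. Also, $w_x\le c_d(\hat\theta)/\hat\Delta_x=O(1)$ for $x\ne x^*$, so the cap $L^2$ affects only $x^*$.

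The expected regret of Step 3 on $G$ is therefore at most $(\bar c_{B,p}(\theta)+o(1))L$. Its contribution on $G^c$ is $O(L^2)\mathbb P(G^c)=o(1)$. The pilot costs $O(\sqrt L)$.

It remains to show that (3) rarely fails on $G$. Apply Lemma B.2 to $\hat\theta$. The coefficients with $x\ne x^*$ are bounded, because $a_x^2\le w_x\hat\Delta_y^2/2$. The coefficient of $x^*$, if present, is then bounded because $x^*\ne0$. Since $L^{-1/8}=o(\alpha)$, for large $T$,
$$\|y-x^*\|^2_{H^{-1}}\le\frac{\hat\Delta_y^2}{2(1+\alpha)L}+O(L^{-2})\le\frac{(1-\alpha/4)^2\Delta_y^2}{2L}.$$
Thus (3) fails at $y$ only if the gap of $y$ is underestimated by $\alpha\Delta_y/4$. This has probability at most $\exp(-\alpha^2L/16)$.

Step 5 is therefore reached with probability at most $2de^{-L^{1/4}/2}+Ke^{-L^{4/5}/16}$. By Lemma B.3, it contributes $o(1)$ to both the regret and the expected number of batches. ∎

### B.2 Proof of Theorem 5.4

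For the first claim, take $q_D=1$ in (2) and use Lemma 3.2(c).

For the converse, it suffices to find an instance with $c_{D-1}(\theta_0)>c^*(\theta_0)$. Below the stated budget, every feasible $q$ has $q_D<1$. Then $\bar c_{B,p}(\theta_0)>c^*(\theta_0)$, and (4) applies. If $d=2$, then $c_{D-1}=\infty$ on every arm set. So assume $d\ge3$.

Identify $\mathbb R^n$ with the vectors in $\mathbb R^d$ whose coordinates sum to zero. Let $g_1,\dots,g_N$ be the vectors $e_a-e_b$ with $a<b$, so that $N=D-1$. Every $W_t$ has trace $2$, and uniform weights give $W_t=(2/n)I_n$. Hence $\lambda_N=2/n$.

As a $d\times d$ matrix, $W_t$ has off-diagonal entries $-t_i$, so it determines $t$. Only uniform weights attain $2/n$, and by compactness $\lambda_{N-1}<2/n$.

Let $w$ be a sufficient allocation on $\mathcal X_\zeta$ with at most $N$ nonzero entries and cost $C$. There are two cases.

*It uses at most $N-1$ probes.* Then $C\ge(1-\zeta)/(\lambda_{N-1}+\zeta)$ by Lemma B.4.

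*It uses all $N$ probes and no other arm.* Put $t_i=w_{x_i}\Delta_i/C$ and $a_i=(\Delta_i-1)/\sqrt{\Delta_i}>0$. Let $v_t=\sum_it_ia_ig_i$ and $\kappa_t=\sum_it_ia_i^2$. Then
$$\min_{h_0}I_w((h_0,e))=C\min_{h_0}\sum_it_i\big(\langle g_i,e\rangle-a_ih_0\big)^2=C\,e^\top\Big(W_t-\frac{v_tv_t^\top}{\kappa_t}\Big)e.$$
Each $g_i$ has positive inner product with $(d,d-1,\dots,1)$, so $v_t\ne0$ on the whole simplex. Taking traces, the last matrix has an eigenvalue at most
$$\lambda':=\frac1n\Big(2-\min_t\frac{|v_t|^2}{\kappa_t}\Big)<\frac2n.$$
By (6), $C\ge(1-\zeta)/\lambda'$.

Neither $\lambda_{N-1}$ nor $\lambda'$ depends on $\zeta$. For small $\zeta$, both lower bounds on $C$ exceed $n/2\ge c^*(\theta_0)$. ∎

### B.3 Proof of Theorem 5.6

The point mass at $k=\min\{s,D\}$ is feasible in (2). The upper bound follows from (4) and Lemma 3.2(c).

For the lower bound, take $\eta<1/3$, $N=\lceil4s/\eta^2\rceil$ and $z=\sqrt{n/s}$. If the constant $c$ in the theorem is small enough, Lemma B.5 applies.

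The least singular value of an $N\times n$ standard Gaussian matrix is at least $\sqrt N-\sqrt n-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $u=\sqrt n$ and uniform weights. We can then fix $g_1,\dots,g_N$ such that
$$\lambda_N\ge(1-\eta z)^2\qquad\text{and}\qquad\lambda_k\le1/\psi(k)\ \text{ for all }k\ge n,$$
where $\psi(k)=(1-(1-\eta)\sqrt{n/k})^{-2}$. For $k>N$, this uses $\lambda_k=\lambda_N$ and the fact that $\psi$ decreases.

On $[n,\infty)$ the function $\psi$ is convex and at most $\eta^{-2}$. Lemma B.4 gives
$$c_k(\theta_0)\ge\frac{1-\zeta}{1+\zeta/\eta^2}\,\psi(k).$$
Every feasible $q$ in (2) has $\sum_kq_kk\le s$, so $\sum_kq_k\psi(k)\ge\psi(s)$ by Jensen's inequality. Applying (4) and letting $\zeta\to0$ gives $\rho_d(B,p)\ge\lambda_N\psi(s)$. Therefore
$$\rho_d(B,p)^{-1/2}\le\frac{1-(1-\eta)z}{1-\eta z}\le1-(1-2\eta)z\le1-(1-3\eta)\sqrt{d/s},$$
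where the last step holds for large $d$. Replacing $\eta$ by $\eta/3$ completes the proof. ∎

## C Proofs of Technical Lemmas

### C.1 Proofs of Lemmas 3.2 and B.2

*Lemma 3.2(a).* A sufficient $w$ is nonzero. If $h$ is orthogonal to its support, then (1) shows that all arms have the same inner product with $h$. This common value is zero, so $h=0$.

*Lemma B.2.* Let $V=\mathbb R^d$ if $w_{x^*}<\infty$, and $V=(x^*)^\perp$ otherwise. By (a), $I_w$ is a positive definite quadratic form on $V$. By (1) and the Riesz representation theorem, there is $u\in V$ with $I_w(u)\le\Delta_y^2/2$ and
$$\langle y-x^*,h\rangle=\sum_{x:\,w_x<\infty}w_x\langle x,u\rangle\langle x,h\rangle\qquad\text{for all }h\in V.$$
Put $a_x=w_x\langle x,u\rangle$ when $w_x<\infty$. The remainder $y-x^*-\sum a_xx$ is orthogonal to $V$. It is zero if $w_{x^*}<\infty$. Otherwise it is a multiple of $x^*$, which defines $a_{x^*}$. This proves the first claim.

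The second follows from Cauchy–Schwarz: $\langle y-x^*,h\rangle^2\le(\sum a_x^2/n_x)\,h^\top Hh$ for all $h$.

*Lemma 3.2(b).* For finite $w$, condition (1) is equivalent to the constraints defining $c^*$. Suppose $w_{x^*}=\infty$. Multiply the other entries by $1+\delta$ and replace $w_{x^*}$ by a large number. By Lemma B.2, the result satisfies those constraints. Since $\delta>0$ is arbitrary, the two optimal values agree.

The minimum is positive because it is attained and, by (a), uses a suboptimal arm. The allocation with $w_{x^*}=\infty$ and $w_x=2/\Delta_x^2$ otherwise satisfies (1), which gives the upper bound.

*Lemma 3.2(c).* Let $\bar x$ be the projection of $x$ onto $(x^*)^\perp$, a space of dimension $d-1$. Among allocations with $w_{x^*}=\infty$, sufficiency depends only on $M_w=\sum_{x\ne x^*}w_x\bar x\bar x^\top$, and it is preserved when $M_w$ increases. Take an optimal $w$ of this kind. By (a), $M_w$ is positive definite.

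Minimizing the cost of $u\ge0$ subject to $M_u=M_w$ is a linear program with $D-1$ equations. It has an optimal solution with at most $D-1$ nonzero entries. Adding $x^*$ gives $c_D=c^*$.

Next apply Lemma B.1 with $m=k-1$, $q_x=w_x\Delta_x/c^*$ and $v_x=\sqrt{c^*/\Delta_x}\,M_w^{-1/2}\bar x$. Put $\beta=(1-\sqrt{(d-2)/m})^2$. Give each selected copy of $x$ weight $c^*/(m\beta\Delta_x)$, and give $x^*$ infinite weight. The resulting allocation $u$ has $M_u\succeq M_w$, cost $c^*/\beta$, and at most $k$ nonzero entries.

*Lemma 3.2(d).* An allocation $w$ is sufficient for $\theta$ exactly when $w/\varepsilon^2$ is sufficient for $\varepsilon\theta$. If $w$ is sufficient for one of $\theta,\theta'$, then $\gamma^2w$ is sufficient for the other, at no more than $\gamma^3$ times the cost. ∎

### C.2 Proof of Lemma A.1

Let $S$ be a proper subspace spanned by a possibly empty set of arms, and let $y$ be any arm. Choose $v\perp S$ such that $\langle x,v\rangle$ is not constant on $\mathcal X$. If $S=\{0\}$, a difference of two arms works. Otherwise any nonzero $v\perp S$ works, since it is orthogonal to some arm but not to all. Scale $v$ so that $\max_x|\langle x,v\rangle|\le1/2$, and choose its sign so that $y$ does not maximize $\langle\cdot,v\rangle$.

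Put $\theta'=\varepsilon\theta_0+v$. The means under $\theta_0$ are distinct. Hence there is $a>0$ such that, for all small $\varepsilon$, we have $\theta'\in\Theta$, every suboptimal arm has gap at least $a\varepsilon$, and $y$ has gap at least $a$. By Lemma 3.2(b), $c^*(\theta')\le2K/(a\varepsilon)$. So the expected number of pulls of $y$ under $\theta'$ is at most
$$\Big(\frac{2\rho K}{a^2\varepsilon}+o(1)\Big)L.$$

Run the algorithm on $\varepsilon\theta_0$ and on $\theta'$ with the same noise and internal randomness. Arms in $S$ have the same means in both runs. The runs therefore agree up to and including the *choice* of the first batch that contains an arm outside $S$.

Consequently, under $\varepsilon\theta_0$, the displayed quantity bounds the expected number of pulls of $y$ in batches whose predecessors use only arms in $S$. Summing over the finitely many pairs $(S,y)$ proves the lemma. ∎

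### C.3 Proof of Lemma A.2

This is the change of measure of Lai and Robbins (1985), stopped before batch $\tau$.

If $\tau$ does not exist, then $B_T\ge L/K$, which has probability $O(1/L)$. If $\tau$ exists and $E$ fails, a suboptimal arm is pulled at least $T/L$ times. By the regret bound, this has probability $O(L^2/T)$. Thus $\mathbb P_\theta(E)\to1$. The regret bound at $\theta'$ similarly gives $\mathbb P_{\theta'}(E)=O(L^2/T)$.

Include the internal randomness in the initial $\sigma$-field. Let $\nu$ be the number of rounds before batch $\tau$, or $T$ if there is no such batch. Then $\nu$ is a stopping time, and $E$ is determined at time $\nu$. The log-likelihood ratio of $\theta$ to $\theta'$ at that time is $\Lambda=Q/2+M$, where
$$Q=\sum_{t\le\nu}\langle x_t,\theta-\theta'\rangle^2,\qquad M=\sum_{t\le\nu}\langle x_t,\theta-\theta'\rangle\xi_t,$$
and $\xi_t$ is the noise under $\theta$. Changing measure,
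$$\mathbb P_\theta\big(E,\ \Lambda\le(1-\eta/2)L\big)\le T^{1-\eta/2}\,\mathbb P_{\theta'}(E)\to0.$$
Also, $\mathbb E_\theta\exp(uM-u^2Q/2)=1$ for every $u$. Taking $u=\eta/4$ gives
$$\mathbb P_\theta\big(Q\le2L,\ M>\eta L/2\big)\le T^{-\eta^2/16}.$$
The event $E\cap\{Q<2(1-\eta)L\}$ lies in the union of these two events. ∎

### C.4 Proof of Lemma B.3

Each phase uses at most $\lceil4d/p\rceil$ batches and $4N_j+4d$ pulls. Its design matrix dominates $N_jH_\pi$. By the theorem of Kiefer and Wolfowitz (1960), $\|x\|^2_{H_\pi^{-1}}\le r$ for every active arm, with the inverse taken on their span. Each estimated mean therefore has variance at most $d/N_j$.

With probability at least $1-1/T$, all estimates in every phase $j$ have error at most $\varepsilon_j$. The complementary event contributes regret at most $2$. On the good event, $x^*$ is never removed, and the arms surviving phase $j$ have gap at most $4\varepsilon_j$.

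Phases $0$ and $1$ cost $O(L^2+\sqrt T+d)$. Phase $j\ge2$ costs $O(N_j\varepsilon_{j-1}+d)$, and $N_j/\sqrt{N_{j-1}}=\sqrt T$. The final batch costs at most $4T\varepsilon_J$, where $N_J\ge T/2$. We may assume $d\le T$, since otherwise the bound is trivial. Summing gives the worst-case claim.

For fixed $\theta$ and large $T$, every positive gap exceeds $4\varepsilon_0$. On the good event only $x^*$ survives phase $0$, so the regret is $O(L^2)$. ∎

### C.5 Proof of Lemma B.4

At $h=(h_0,e)$, the right side of (1) for the decoy $x_u$ equals $(\langle u,e\rangle-\sqrt2h_0)^2$. At $h=(0,e)$, the right side for the probe $x_i$ equals $2\langle g_i,e\rangle^2/\Delta_i\le|e|^2$.

Let $t$ attain $\lambda_N$. Set $w_{x^*}=\infty$ and $w_{x_i}=t_i/(\lambda_N\Delta_i)$, and give the decoys weight zero. Then $I_w((0,e))\ge|e|^2$, and $I_w((h_0,e))=\infty$ when $h_0\ne0$. So $w$ is sufficient, and its cost is $1/\lambda_N$.

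Now let $w$ be any sufficient allocation. The decoy constraints give (6) for $h_0\le0$, and the symmetry $I_w(-h)=I_w(h)$ gives it for all $h_0$.

Suppose $w$ has cost $C$ and uses at most $k$ probes. For some unit vector $e$, the probes contribute at most $C\lambda_k$ to $I_w((0,e))$. The decoys contribute at most $\sum_uw_{x_u}\zeta^2\le C\zeta$, and $x^*$ contributes nothing. Hence $C(\lambda_k+\zeta)\ge1-\zeta$. ∎

### C.6 Proof of Lemma B.5

Constants in this proof depend only on $\eta$, and $n$ is large. Fix $k$ with $n\le k\le N\le n^2$. Put
$$z=\sqrt{n/k},\qquad\ell=(1-(1-\eta)z)^2,\qquad r=\lceil\eta n/2\rceil,\qquad m=n-r.$$
Note that $1-2z\le\ell\le1$. For a symmetric $m\times m$ matrix $W$, define
$$F(W)=\operatorname{tr}(\ell I-W)_+=\max_{0\preceq P\preceq I}\operatorname{tr}P(\ell I-W).$$
The function $F$ is convex, nonincreasing, and $1$-Lipschitz in nuclear norm. It vanishes exactly when $W\succeq\ell I$.

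For fixed weights, we project out the $r$ heaviest vectors and show that $F$ is large except with probability $e^{-\Omega(n^2)}$. We then take a union bound over rounded weights.

**Step 1: the mean.** Let $t_1\ge\dots\ge t_N$ be a probability vector with at most $k$ nonzero entries. Put $a=\sum_{i\le r}t_i$ and $\sigma^2=\sum_{i>r}t_i^2$. Let $W=\sum_{i>r}t_i\xi_i\xi_i^\top$, with independent $\xi_i\sim N(0,I_m)$. We claim that
$$\mathbb EF(W)\ge c_1n\,(z+\sqrt n\,\sigma).\tag{7}$$

Pad the nonzero weights in $W$ with zeros to length $k$, and average over cyclic shifts. Convexity and monotonicity give
$$\mathbb EF(W)\ge\mathbb EF((1-a)\bar W)\ge\mathbb EF(\bar W),$$
where $\bar W$ is the average of $k$ independent copies of $\xi\xi^\top$.

We use two classical limits as $m\to\infty$. If $m/k\to y\in(0,1)$, the empirical spectral distribution of $\bar W$ converges in probability to a law with support $[(1-\sqrt y)^2,(1+\sqrt y)^2]$ (Marchenko and Pastur, 1967). If $m/k\to0$, that of $\sqrt{k/m}\,(\bar W-I)$ converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988).

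Consider any sequence with $n\to\infty$ and $z\to z_0\in[0,1]$, and put $\beta=\sqrt{1-\eta/2}$. By these limits, the spectral distribution of $(\bar W-I)/z$ converges to a law whose support begins at $-2\beta+\beta^2z_0$. Meanwhile $(\ell-1)/z$ tends to $-2(1-\eta)+(1-\eta)^2z_0$. This is strictly larger, because $1-\eta<\beta<1$. Hence $\liminf\mathbb EF(\bar W)/(nz)>0$. Every sequence of values of $z$ has a convergent subsequence, so uniformly in $k$,
$$\mathbb EF(W)\ge c_2nz.\tag{8}$$

We next show that
$$\mathbb EF(W)\ge c_3n^{3/2}\sigma-2nz.\tag{9}$$
If $a\ge\sqrt n\,\sigma$, this follows from $\mathbb EF(W)\ge\mathbb E\operatorname{tr}(\ell I-W)\ge m(a-2z)$.

Otherwise, $t_i\le a/r\le2\sigma/(\eta\sqrt n)$ for $i>r$. Write $X=W-(1-a)I=\sum_{i>r}t_iY_i$, where $Y_i=\xi_i\xi_i^\top-I$. We have $\mathbb EY_i=0$, $\mathbb EY_i^2=(m+1)I$ and $\mathbb E\operatorname{tr}Y_i^4=O(m^4)$. Expanding, and using $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$ for symmetric $A,B$, gives
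$$\mathbb E\operatorname{tr}X^2=m(m+1)\sigma^2,\qquad\mathbb E\operatorname{tr}X^4\le3m(m+1)^2\sigma^4+O(m^4)\sum_{i>r}t_i^4=O(n^3\sigma^4).$$
By Hölder's inequality,
$$\mathbb E\|X\|_1\ge\frac{(\mathbb E\operatorname{tr}X^2)^{3/2}}{(\mathbb E\operatorname{tr}X^4)^{1/2}}=\Omega(n^{3/2}\sigma).$$
Since $\ell I-W\succeq-X-2zI$ and $\mathbb E\operatorname{tr}X=0$, we have $\mathbb EF(W)\ge\frac12\mathbb E\|X\|_1-2mz$. This proves (9). A convex combination of (8) and (9) gives (7).

**Step 2: concentration.** Let $\Pi$ be the nearest-point projection onto the ball of radius $2\sqrt n$. Let $\tilde F$ be $F(W)$ with every $\xi_i$ replaced by $\Pi\xi_i$. The inequality
$$\|uu^\top-vv^\top\|_1\le(|u|+|v|)\,|u-v|$$
shows that $\tilde F$ is a $4\sqrt n\,\sigma$-Lipschitz function of $(\xi_i)_{i>r}$.

Both $F(W)$ and $\tilde F$ lie in $[0,n]$, and $\mathbb P(|\xi_i|>2\sqrt n)\le e^{-n/2}$. Their means therefore differ by at most $nNe^{-n/2}$. This is at most $c_1nz/2$, because $nz\ge\sqrt n$.

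A $\kappa$-Lipschitz function of a standard Gaussian vector falls $u$ below its mean with probability at most $e^{-u^2/(2\kappa^2)}$. Using (7) and taking $u=c_1n^{3/2}\sigma$, we obtain
$$\mathbb P\big(\tilde F\le c_1nz/2\big)\le e^{-c_1^2n^2/32}.\tag{10}$$
If $\sigma=0$, then $\tilde F$ is constant, and this probability is zero by (7).

**Step 3: all weights at once.** Put $Q=\lceil64k/c_1^2\rceil$. Let $\mathcal P_k$ be the set of probability vectors with at most $k$ nonzero entries, each a multiple of $1/Q$. Then $|\mathcal P_k|\le2^{N+Q}$.

For $t'\in\mathcal P_k$, let $V_{t'}$ be the orthogonal complement of the $r$ vectors $g_i$ with the largest weights, breaking ties by index. It has dimension $m$ almost surely. Conditional on these $r$ vectors, the projections of the others onto $V_{t'}$ are independent standard Gaussian vectors. The compression of $W_{t'}$ to $V_{t'}$ therefore has the law studied in Steps 1 and 2.

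By (10), outside an event of probability at most
$$Ne^{-n/2}+N\,2^{N+64N/c_1^2+1}e^{-c_1^2n^2/32},$$
we have $\max_i|g_i|\le2\sqrt n$ and
$$F\big(W_{t'}|_{V_{t'}}\big)>c_1nz/2\qquad\text{for every }k\text{ and every }t'\in\mathcal P_k.\tag{11}$$
For a small enough $c$, this exceptional probability is at most $1/4$ whenever $n\ge1/c$ and $N\le cn^2$.

Outside the exceptional event, suppose that some $t$ with at most $k$ nonzero entries has $W_t\succeq\ell I$. We round $t$ by Maurey's empirical method. Draw $Q$ independent indices from $t$, and let $t'\in\mathcal P_k$ be their empirical distribution. Then
$$\mathbb E\|W_{t'}-W_t\|_F^2\le\max_i|g_i|^4/Q\le16n^2/Q.$$
So some $t'\in\mathcal P_k$ satisfies $\|W_{t'}-W_t\|_1\le4n^{3/2}/\sqrt Q\le c_1nz/2$.

Compression does not increase the nuclear norm, and $F(W_t|_{V_{t'}})=0$. Hence $F(W_{t'}|_{V_{t'}})\le c_1nz/2$, contradicting (11). Therefore $\lambda_k<\ell$ for every $n\le k\le N$. ∎
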